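# The Minimax Regret of Pricing a Black-Box Game, with an Application to Electric Ride-Hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader sets $d$ prices for followers who play an unknown strongly monotone game under linear constraints. It observes only a noisy value of the social cost. As a function of the prices, this cost is nonconvex, nonsmooth and possibly flat on large regions, even when it is strongly convex in the allocation. We show that the minimax regret against the global optimum is $\tilde\Theta(T^{3/5})$ in every dimension when the followers converge as fast as stochastic gradient play, and we find the exact exponent for slower followers. No kernel assumption is made, and the rounds in which the followers are still learning count towards the regret. For fleet constraints and an attainable target distribution, the constant is polynomial in the numbers of districts and companies. The lower bound already holds in a ride-hailing market with two districts. Linearity of the constraints is essential: if an action set is a ball, the regret is $\Omega(T^{(d+2)/(d+4)})$.

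## I. Introduction

Operators of transport and energy systems often influence their users through prices. In electric ride-hailing, an authority chooses a charging price for each district, and competing companies decide where to place their fleets. The companies keep their revenues and fleet sizes private, and they need time to adapt to new prices.

Maddux, Maljkovic, Geroliminis and Kamgarpour [1] model this as a Stackelberg game with a black-box lower level. They ask whether the leader can learn optimal prices efficiently from the realized social cost alone. Their regret bound is of order $\sqrt T$, up to kernel-dependent factors, where $T$ counts price announcements and each announcement is followed by a long inner loop. It assumes that the equilibrium cost has bounded norm in a reproducing kernel Hilbert space (RKHS). However, capacity constraints create kinks and plateaus in that cost, and we will see that the assumption can fail in ride-hailing markets.

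Other approaches give weaker guarantees or need more information. Zeroth-order bilevel methods find approximately stationary points [2]–[5], and every point inside a plateau is stationary. Global guarantees are available when the leader observes the followers' allocation [6]–[9]. Methods based on hidden convexity [10], [11] need an invertible response map, which plateaus rule out. Lipschitz bandit algorithms do apply to the equilibrium cost, but their regret is $\tilde O(T^{(d+1)/(d+2)})$ [12].

We answer the question of [1] for linear prices and costs that depend on the aggregate allocation. Our contributions are as follows.

- For arbitrary polyhedral action sets, we obtain regret $\tilde O(T^{3/5})$ in the total number of rounds, and an explicit exponent for slower followers (Theorem 1). The reason is that an improving price always lies near one of finitely many fixed rays from the current price.
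- For nested capacity constraints and separable costs with an attainable target, we make the constant polynomial in all problem parameters (Theorem 2).
- We show that all these exponents are optimal, and that no dimension-free exponent below one exists for general convex action sets (Theorem 3).

*Notation:* Norms are Euclidean, $\mathbf 1_S$ is the indicator vector of $S\subseteq[d]$, and $Z,Z_1,Z_2$ are independent standard Gaussian vectors. We assume $d\ge2$ and $T\ge3$, and fix constants $0<\alpha\le1\le L$.

## II. Problem setup

### A. Lower-level game

Given prices $\pi\in\mathbb R^d$, follower $i\in[N]$ chooses $x_i$ in $\mathcal X_i=\{x_i\in\mathbb R^d: Bx_i\le b_i\}$ and receives $u_i(x)-\langle\pi,x_i\rangle$. Let $\mathcal X=\prod_i\mathcal X_i$ and $v_i=-\nabla_{x_i}u_i$.

**Assumption 1.** Each $\mathcal X_i$ is nonempty and bounded. Each $u_i$ is continuously differentiable and concave in $x_i$. On $\mathcal X$, the map $v=(v_i)_i$ is $\alpha$-strongly monotone and $L$-Lipschitz, and $\|v\|\le L$.

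The unique Nash equilibrium $x(\pi)$ is characterized by
$$\sum_i\langle v_i(x(\pi))+\pi,\;x_i'-x_i(\pi)\rangle\ge0\qquad\forall x'\in\mathcal X.\tag{1}$$
Our upper bounds use the game only through (1). With $N=1$ they therefore also cover personalized prices and Wardrop equilibria in edge flows.

A *circuit* is a unit vector $e$ such that $Be$ has minimal support among the nonzero vectors in the range of $B$. The set $\mathcal E$ of circuits is finite and symmetric. There is a constant $\chi=\chi(B)\ge1$ with two classical properties.

- *Conformal decomposition* [13]. Every $w\in\mathbb R^d$ is a sum of at most $d$ terms $\lambda e$ with $e\in\mathcal E$ and $\lambda>0$, where each nonzero entry of $Be$ has the sign of the corresponding entry of $Bw$. In particular $\lambda\le\chi\|w\|$.
- *Hoffman's bound* [14]. Consider a consistent system $\langle u,e\rangle\ge\beta_e$, $e\in\mathcal E'\subseteq\mathcal E$. Any point that violates each inequality by at most $\theta$ is within distance $\chi\theta$ of a solution.

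### B. Stackelberg game

The leader's cost $J$ depends on the aggregate $y=\sum_ix_i\in\mathcal Y=\sum_i\mathcal X_i$. Write
$$y(\pi)=\sum_ix_i(\pi),\qquad F(\pi)=J(y(\pi)),\qquad J^*=\min_{\mathcal Y}J,\qquad \operatorname{gap}(\pi)=F(\pi)-J^*.$$

**Assumption 2.** On $\mathcal Y$, the gradient $\nabla J$ is $L$-Lipschitz and $|J|,\|\nabla J\|\le L$. For every $y\in\mathcal Y$ there is a minimizer $y^*$ with
$$\langle\nabla J(y),y-y^*\rangle\ \ge\ \alpha\,(J(y)-J^*)\ \ge\ \alpha^2\|y-y^*\|^2 .$$

Smooth strongly convex costs qualify. We call the target *attainable* if $\nabla J$ vanishes at the minimizers.

The admissible price set $\Pi$ contains the ball of radius $\chi L$ around the origin, so subsidies are allowed. Lemma 1 shows that the Stackelberg value $\min_\Pi F$ then equals $J^*$. The leader knows $B$, $N$, the constants in the assumptions, and whether the target is attainable. It does not know $u_i$, $b_i$ or $J$.

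## III. Motivating example: Ride-hailing markets

In the market of [1], company $i$ places at most $x_{i,\max}$ vehicles in each district and at most $M_i$ in total. Revenues and cost are
$$u_i(x)=\sum_{m=1}^d\frac{W_m\,x_{i,m}}{\sum_jx_{j,m}+\Delta_m},\qquad J(y)=\Big\|\frac{y}{\mathbf 1^\top y}-\xi^*\Big\|^2,\tag{2}$$
where $\xi^*$ is the target distribution. The game is strongly monotone [1], [15].

Since $J$ is undefined at $y=0$, we add a positive minimum deployment to the constraints. Suppose some feasible allocation $y^*$ has shares $\xi^*$. Every such $y^*$ satisfies $\langle\nabla J(y),y-y^*\rangle=2J(y)\,\mathbf 1^\top y^*/\mathbf 1^\top y$, and Hoffman's bound for this linear system provides one with $\|y-y^*\|^2=O(J(y))$. So Assumption 2 holds and the target is attainable.

If the fleets are fully deployed, that is, $\mathbf 1^\top x_i=M_i$, then $J$ is a separable quadratic. Adding a constant to all prices then changes nothing, so no subsidies are needed.

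## IV. Learning a Stackelberg equilibrium

In each round $t$, the leader either keeps its price or makes an announcement, possibly of the same price. The followers play $x^t\in\mathcal X$, with aggregate $y^t$. As in [1], we only prescribe how fast they converge.

**Assumption 3.** There is $c\in(0,1]$ such that, in the $n$-th round after an announcement of $\pi$,
$$\mathbb E\|x^t-x(\pi)\|^2\le Ln^{-c},$$
conditionally on the history up to the announcement. The leader observes $J(y^t)$ plus noise with conditional mean zero and conditional variance at most one.

Stochastic gradient play has $c=1$, and the payoff-based method of [15] has $c=1/3$. The regret counts all rounds:
$$R^T=\mathbb E\sum_{t=1}^T\big(J(y^t)-J^*\big).$$
Set $q=2/c$ in general, and $q=\max\{2,1/c\}$ if the target is attainable.

### A. Algorithm and analysis

The leader keeps a price $\pi_0$ and a scale $r$ with $\operatorname{gap}(\pi_0)\le r^2$. Let $Q\ge2L$ be a parameter. A *query* at $\pi$ either returns $F(\pi)$ to accuracy $r^2/Q$, or correctly reports that $F(\pi)>F(\pi_0)+r^2$. Lemma 4 implements queries.

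**Definition 1.** A search routine is *$Q$-valid* if, whenever $\|\pi_0\|\le\chi L$ and $r^2/4\le\operatorname{gap}(\pi_0)\le r^2$, with probability at least $1/2$ one of its first $Q/r$ queries has $F(\pi)\le F(\pi_0)-5r^2/Q$.

For $w\in\mathbb R^d$ and $R\ge0$, let $\operatorname{clip}(w,R)$ be the minimum-norm solution $u$ of
$$\langle u,e\rangle\ge\min\{\langle w,e\rangle,R\}\qquad\forall e\in\mathcal E.$$
The vector $w$ solves this system, so Hoffman's bound at the origin gives $\|\operatorname{clip}(w,R)\|\le\chi R$. The minimum-norm solution is piecewise affine and continuous in the right-hand side, so clip is continuous in $w$. Whenever the leader needs a price $\pi$, it posts $\operatorname{clip}(\pi,L)\in\Pi$, which induces the same equilibrium by Lemma 1.

> **Algorithm 1**
>
> 1. Set $\pi_0=0$ and $r=\sqrt{2L}$.
> 2. While $r>T^{-1/(2q+1)}$, repeat the following $\lceil16Q\log T\rceil$ times and then halve $r$.
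>    - Obtain an estimate $f$ of $F(\pi_0)$ with accuracy $r^2/Q$.
>    - Run the search routine for at most $Q/r$ queries.
>    - If a query $\pi$ returned a value at most $f-3r^2/Q$, set $\pi_0\leftarrow\operatorname{clip}(\pi,L)$.
> 3. Announce $\pi_0$ and keep it until round $T$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with the search routine of Lemma 3 satisfies*
$$R^T\le C\,T^{\frac{2q-1}{2q+1}}\log^2T,$$
*where $C$ depends only on $B,N,\alpha,L,c$. The exponent is $3/5$ if $c=1$, and also if $c\ge1/2$ and the target is attainable.*

At scale $r$, the leader examines $O(1/r)$ prices, whatever the dimension. Each takes about $r^{-2q}$ rounds, at regret $r^2$ per round. Balancing $r^{1-2q}$ against $Tr^2$ gives the exponent. The constant does not depend on the $b_i$, and no constraint qualification is needed.

We prove the theorem in four lemmas. For $x,x'\in\mathcal X$, decompose each $x_i'-x_i$ conformally and call the terms $(i,\lambda,e)$ the *moves* from $x$ to $x'$. By conformality, $x_i+\lambda e$ and $x_i'-\lambda e$ lie in $\mathcal X_i$. When two prices are compared, $\Delta\pi,\Delta x,\Delta y,\Delta v,\Delta F$ denote the differences of the corresponding equilibrium quantities. We often use $\|\Delta y\|\le\sqrt N\|\Delta x\|$.

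**Lemma 1.**

(a) *Every move from $x(\pi)$ has $\langle v_i(x(\pi))+\pi,e\rangle\ge0$. Every move to $x(\pi')$ has $\langle v_i(x(\pi'))+\pi',e\rangle\le0$.*

(b) *If $\langle\Delta v_i,e\rangle\le\langle w,e\rangle$ for all moves from $x(\pi)$ to $x(\pi')$, then $\alpha\|\Delta x\|^2\le\langle w,\Delta y\rangle$. This holds for $w=-\Delta\pi$, so $\|\Delta x\|\le\sqrt N\|\Delta\pi\|/\alpha$.*

(c) *$\|\Delta x\|\le(\chi L/\alpha)\|\Delta y\|$.*

(d) *Every $y\in\mathcal Y$ is induced by some price, and $x(\operatorname{clip}(\pi,L))=x(\pi)$.*

*Proof.* Part (a) follows from (1). For (b), sum the inequalities with weights $\lambda$ and use strong monotonicity. The choice $w=-\Delta\pi$ is allowed by (a). For (c), apply (b) with $w=\operatorname{clip}(-\Delta\pi,L\|\Delta x\|)$.

For (d), solve the variational inequality for $v$ on the polytope $\{x\in\mathcal X:\sum_ix_i=y\}$. The multiplier of the equality constraint is a price inducing $y$. Finally, let $u=\operatorname{clip}(\pi,L)$. Every move from $x(\pi)$ satisfies
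$$\langle v_i+u,e\rangle\ge\min\{\langle v_i+\pi,e\rangle,\ \langle v_i,e\rangle+L\}\ge0,$$
so $x(\pi)$ satisfies (1) at the price $u$. ∎

Part (c) is a form of Yen's sensitivity theorem [16]. Part (b) implies that changing prices along $\nabla J$ cannot increase the cost to first order, an observation used in [9]. The next lemma allows us to add an arbitrarily long displacement $k$ that only has to have the right signs.

**Lemma 2.** *Let $g\in\mathbb R^d$, $s\ge0$, $R>0$ and $\Delta\pi=u+k+\xi$. Suppose that, for all $e\in\mathcal E$,*
$$\langle u,e\rangle\ge\min\{s\langle g,e\rangle,R\},\qquad\text{and}\qquad s\langle g,e\rangle>-R\ \Rightarrow\ \langle k,e\rangle\ge0.$$
*If $L\|\Delta x\|+\|\xi\|<R$, then $\alpha\|\Delta x\|^2\le-\langle sg+\xi,\Delta y\rangle$.*

*Proof.* For a move $(i,\lambda,e)$, put $a=\langle\Delta v_i+\xi,e\rangle$. Then $|a|<R$ and $a+\langle u+k,e\rangle\le0$. By Lemma 1(b) it suffices to show $a\le-s\langle g,e\rangle$. This is immediate if $s\langle g,e\rangle\le-R$. Otherwise $\langle k,e\rangle\ge0$, so $\min\{s\langle g,e\rangle,R\}\le-a<R$, which gives the claim. ∎

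For each sign pattern of $(\langle k,e\rangle)_{e\in\mathcal E}$, choose one representative $k$ whose nonzero products have absolute value at least $1$. Let $\mathcal K$ be this finite set.

**Lemma 3.** *Suppose $\|\pi_0\|\le\chi L$ and $r^2/4\le\operatorname{gap}(\pi_0)\le r^2\le 2L$. Then $F\le F(\pi_0)-\Omega(r^2)$ on a ball of radius $\Omega(r)$ that lies within distance $O(r)$ of a segment $\pi_0+[0,4\chi L]k$ with $k\in\mathcal K$. The constants depend only on $B,N,\alpha,L$. Hence querying a grid of suitable mesh $\Theta(r)$ around these segments is $Q$-valid for a constant $Q$.*

*Proof.* Let $y_0=y(\pi_0)$ and $g=\nabla J(y_0)$. Assumption 2 gives $y^*$ with
$$\langle g,y^*-y_0\rangle\le-\alpha r^2/4,\qquad\|y^*-y_0\|\le r/\sqrt\alpha.\tag{3}$$
For any $\theta>0$, Hoffman's bound gives $\tilde g$ with
$$\|\tilde g-g\|\le\chi\theta,\qquad\langle\tilde g,e\rangle\ge0\ \text{ whenever }\langle g,e\rangle>-\theta.\tag{4}$$
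Take $\theta=\eta r$ for a small constant $\eta$, and let $k\in\mathcal K$ have the sign pattern of $\tilde g$. Put $\bar s=\alpha/(2LN)$ and $R=\bar s\theta$.

Follow the curve $\pi_0+\operatorname{clip}(sg,R)$ as $s$ runs from $0$ to $\bar s$, and then add $\sigma k$ as $\sigma$ runs from $0$ to $4\chi L$. Let $p$ be the first point with $L\|x(p)-x(\pi_0)\|=R/2$, or the endpoint if there is none. Compare $\pi_0$ with $p+\xi$, where $\|\xi\|\le\alpha R/(8L\sqrt N)$. The perturbation $\xi$ moves the equilibrium by at most $R/(8L)$. Thus $L\|\Delta x\|\le5R/8$, and Lemma 2 applies.

In the first case $L\|\Delta x\|\ge3R/8$, so $|\langle\xi,\Delta y\rangle|\le\alpha\|\Delta x\|^2/2$. Lemma 2 gives $\langle g,\Delta y\rangle\le-LN\|\Delta x\|^2$. By smoothness, $\Delta F\le-LN\|\Delta x\|^2/2=-\Omega(r^2)$.

In the second case, the term $4\chi Lk$ dominates $v_i+p+\xi$, because the other terms have total norm at most $3\chi L$. By Lemma 1(a), every move from $x(p+\xi)$ has $\langle k,e\rangle>-1$, and hence $\langle\tilde g,e\rangle\ge0$. So $y=y(p+\xi)$ minimizes $\langle\tilde g,\cdot\rangle$ on $\mathcal Y$, and
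$$\langle g,y-y_0\rangle\le\langle g,y^*-y_0\rangle+\chi\theta\|y-y^*\|\le-\alpha r^2/4+O(\eta r^2).$$
Since $\|y-y_0\|=O(\eta r)$, smoothness again gives $\Delta F\le-\Omega(r^2)$. ∎

**Lemma 4.** *With a $Q$-valid routine, Algorithm 1 has $R^T\le(CQ)^{3q}\,T^{\frac{2q-1}{2q+1}}\log^2T$, where $C$ is polynomial in $N$ and $L/\alpha$.*

*Proof.* All constants below are polynomial in $N$ and $L/\alpha$. In the $n$-th round after announcing $\pi$,
$$\mathbb E|J(y^t)-F(\pi)|=O\Big(n^{-1/q}+\sqrt{\operatorname{gap}(\pi)\,n^{-1/q}}\Big).\tag{5}$$
For $q=2/c$ this holds because $J$ is Lipschitz. For an attainable target it follows from smoothness, from $c\ge1/q$, and from $\|\nabla J(y(\pi))\|\le L\sqrt{\operatorname{gap}(\pi)/\alpha}$.

Suppose $a\le 1$ and $\operatorname{gap}(\pi)=O(Qa)$. Announce $\pi$ and average $K=\lceil(CQ/a)^q\rceil$ observations. By (5) and $q\ge2$, the expected absolute error is at most $a/4$, and the expected regret of the block is $O(KQa)$. The median of $O(\log T)$ such blocks is within $a$ of $F(\pi)$ with probability at least $1-T^{-2}$.

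To answer a query, use $a=1,\frac12,\frac14,\dots$ until $a\le r^2/Q$. Stop early and report a high value if an estimate exceeds $f+2r^2+a$. Level $a$ is reached only if $\operatorname{gap}(\pi)=O(r^2+a)=O(Qa)$, as required. A query therefore costs regret at most $(CQ)^{2q}r^{2-2q}\log T$, after enlarging $C$. The estimate $f$ costs no more.

While all estimates are correct, $F(\pi_0)$ never increases, and each successful search lowers it by at least $r^2/Q$. By Hoeffding's inequality, the gap falls below $r^2/4$ before $r$ is halved, except with probability $T^{-2}$. All failures together have probability $O(1/T)$ and contribute $O(1)$ regret.

Scale $r$ costs at most $(CQ)^{3q}r^{1-2q}\log^2T$, and these terms form a geometric series. By (5), Step 3 costs $O(T^{1-2/(2q+1)}+T^{1-1/q})$. ∎

Lemmas 3 and 4 prove Theorem 1. The proof also shows that an $\epsilon$-optimal price is found after $\tilde O(\epsilon^{-1/2})$ announcements and $\tilde O(\epsilon^{-1/2-q})$ rounds. The guarantee of [1], under its RKHS assumption, uses at least order $\epsilon^{-2}$ announcements and $\epsilon^{-2-2/c}$ rounds.

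## V. Coordination of ride-hailing companies: Many districts

The routine of Lemma 3 needs exponentially many queries in $d$. We now remove this dependence for fleet problems.

**Assumption 4.** The rows of $B$ are $\pm\mathbf 1_S$, where $S$ ranges over a family that contains all singletons and whose members are pairwise nested or disjoint. The cost is $J(y)=\sum_mJ_m(y_m)$, with each $J_m$ $\alpha$-strongly convex and $L$-smooth. The target is attainable.

This includes the fully deployed market of Section III. It also allows regional quotas and cumulative charging constraints.

**Theorem 2.** *Under Assumptions 1–4, there is a search routine for which Algorithm 1 satisfies*
$$R^T\le\operatorname{poly}(d,N,L/\alpha,\log T)^q\;T^{\frac{2q-1}{2q+1}}.$$
*For $c\ge1/2$ this is $\operatorname{poly}(d,N,L/\alpha,\log T)\,T^{3/5}$.*

The routine looks for a good direction by the ellipsoid method, testing each direction by scanning a segment. The main difficulty is that the allocation can travel far along a level set of $J$ while the leader sees no change. Lemma 6 shows that a slightly perturbed segment then contains a better price.

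### A. Conventions and target direction

The range of $B$ is, up to duplicated rows, the circulation space of the tree of sets with its leaves joined to its root. Circuits correspond to cycles, so each is proportional to some $\mathbf 1_{\{m\}}$ or $\mathbf 1_{\{m\}}-\mathbf 1_{\{m'\}}$. The systems in Hoffman's bound are thus difference constraints, and longest-path potentials show that $\chi=2d^{3/2}$ is admissible.

Let $P=\lceil\max\{d,N,L/\alpha,2\log T,P_0\}\rceil$. **In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide fixed powers of $P$.** Put $\eta=P^{-C_0}$, where the absolute constant $C_0$ is large compared with all those powers. Then choose the absolute constant $P_0$ large enough that $e^{-P/2}\le\eta^{100}$. Since $r^2\ge1/T$, we have $e^{-P}\le\eta^{100}r^2$. Also $\mathbb P(\|Z\|>P)\le e^{-P}$. Set
$$\rho=\eta r,\qquad\delta=\eta^{13}r,\qquad\tau=\eta^{18}r^2,\qquad\psi(z)=\min\{1,\max\{0,(z-f)/\tau\}\}.$$
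We take $Q$ to be a sufficiently large fixed power of $1/\eta$, so a query determines $\psi(F(\pi))$ to accuracy $\eta^{10}$. By Lemma 4, it suffices to find a price with $F\le f-\tau$ under the hypotheses of Definition 1.

Let $x_0=x(\pi_0)$, $y_0=y(\pi_0)$ and $g=\nabla J(y_0)$. Attainability gives $\|g\|=O(r)$. By (3) and Lemma 1(c),(d), some point of $\mathcal X$ within $O(r)$ of $x_0$ has aggregate $y^*$. One of the moves $(i^*,\lambda^*,e^*)$ to this point has $-\lambda^*\langle g,e^*\rangle=\Omega(r^2)$. So $\lambda^*$ and $-\langle g,e^*\rangle$ are both $\Omega(r)$.

Apply (4) with $\theta=-\langle g,e^*\rangle/(2\chi)$ and rescale $\tilde g$. We obtain a vector $k$, unknown to the leader, with
$$\langle k,e^*\rangle=-1,\qquad\|k\|=O(1),\qquad\langle k,e\rangle\ge0\ \text{ whenever }\langle g,e\rangle>-\theta.\tag{6}$$

### B. A base point that tolerates perturbations

We use the following elementary fact twice. If $\varphi:\mathbb R^d\to[0,1]$ is measurable, then $u\mapsto\mathbb E\varphi(u+Z)$ has gradient $\mathbb E[\varphi(u+Z)Z]$ and Hessian of norm at most $1$. The gradient can be estimated by sampling.

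**Lemma 5.** *With $\operatorname{poly}(1/\eta)$ queries, the leader finds with probability at least $0.9$ a price $p_0$ such that $\|p_0-\pi_0\|=O(\eta^7r)$ and $\mathbb E\,\psi(F(p_0+\delta Z))=O(\eta)$.*

*Proof.* Let $\Psi(p,\sigma)=\mathbb E\,\psi(F(p+\sigma Z))$ and $\theta_0=\eta^6r$. Let $\Lambda=O(\eta^{-6})$ be a known upper bound on $\|g\|/\theta_0$. Start at $(p,\sigma)=(\pi_0,\eta\tau)$, where $\Psi=O(\eta)$ because $F$ is $O(1)$-Lipschitz.

In each step put $\sigma'=(1+\varepsilon)\sigma$, compute an estimate $\hat a$ of $\sigma'\nabla_p\Psi(p,\sigma')$ with error at most $\eta^7$, and move to $p'=p-\varepsilon\sigma'\Lambda\hat a/\|\hat a\|$. If $\hat a=0$, stay at $p$. Choose $\varepsilon\in[\eta^{13}/2,\eta^{13}]$ so that $\sigma$ reaches $\delta$ exactly. This takes $O(1/\varepsilon)$ steps, and the total distance travelled is at most $2\Lambda\delta=O(\eta^7r)$.

Put $s=\varepsilon\sigma'/\theta_0$. Taylor expansion around $p$ gives
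$$\Psi(p',\sigma')\le\Psi(p+sg,\sigma')+2\varepsilon\Lambda\eta^7+\varepsilon^2\Lambda^2=\Psi(p+sg,\sigma')+O(\varepsilon\eta).$$
For $\|Z\|\le P$, compare the prices $p+\sigma Z$ and $p+sg+\sigma'Z$. Both are within $O(\eta^7r)$ of $\pi_0$, so $\|\nabla J-g\|\le\theta_0$ between their aggregates. Lemma 1(b) gives
$$\Delta F\le-\frac{\alpha}{Ns}\|\Delta y\|^2+(P+1)\theta_0\|\Delta y\|\le O(s\theta_0^2)=O(\varepsilon\eta\tau).$$
Hence each step increases $\Psi$ by at most $O(\varepsilon\eta)$. Summing over the steps proves the claim. ∎

### C. Scanning a segment

For $h\in\mathbb R^d$, let $S(Z,h)=\{p_0+\delta Z+th:0\le t\le1/\eta\}$. Say that it *wins* if it contains a price with $F\le f-2\tau$. Define
$$G(h)=\mathbb E\,\psi\big(\max\nolimits_{S(Z,h)}F\big),\qquad\omega(h)=\mathbb P\big(S(Z,h)\text{ wins}\big).$$
By attainability, $\sqrt{\operatorname{gap}}$ is $O(1)$-Lipschitz. Querying a segment at spacing $\eta^2\tau/r$ therefore determines $\psi(\max F)$ up to $O(\eta^2)$. It also finds a price with $F\le f-\tau$ if the segment wins. For $\|h\|=O(1)$, such a *scan* uses $O(\eta^{-21}/r)$ queries.

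**Lemma 6.** *For each $h$ there is a set $\mathcal N(h)$ of $O(\eta^{-12})$ vectors of norm $O(\eta)$ with the following property. Suppose $\|Z\|\le P$, $F\le f+\tau$ on $S(Z,h)$, and $\|y(p)-y_0\|\ge\rho$ for some $p\in S(Z,h)$. Then $S(Z+z,h)$ wins for some $z\in\mathcal N(h)$.*

*Proof. Step 1: a partition.* Let $p(t)$ be any segment on which $\|y(p(t))-y_0\|\le2\rho$, and let $\ell\le\rho/2$. By Lemma 1(c), $L\|x(p(t))-x_0\|\le M$ for some $M$ with $\rho\le M=O(\rho)$. Truncate the affine functions $\phi_{i,e}(t)=\langle v_i(x_0)+p(t),e\rangle$ to $[-2M,2M]$. The truncations are monotone, so the segment splits into $O(\rho/\ell)$ intervals on each of which all of them vary by at most $\ell$.

Take $t,t'$ in one interval, in either order, and a move from $x(p(t))$ to $x(p(t'))$. Lemma 1(a) gives $\phi_{i,e}(t)\ge-M$ and $\phi_{i,e}(t')\le M$. So neither value is truncated, and $|\langle\Delta\pi,e\rangle|\le\ell$. Summing over the moves gives $\alpha\|\Delta x\|^2\le\ell\sum\lambda=O(\ell\|\Delta x\|)$. With Lemma 1(a) again,
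$$\|\Delta x\|=O(\ell),\qquad\lambda=O(\ell),\qquad0\le\langle v_i(x(p(t)))+p(t),e\rangle\le O(\ell).\tag{7}$$

*Step 2: a potential.* Now let $p(t)$ parametrize $S(Z,h)$ until $y(t)=y(p(t))$ first reaches distance $\rho$ from $y_0$. Put $\gamma_m(t)=J_m'(y_m(t))$ for $m\in[d]$, and $\gamma_0\equiv0$. Since $\|y(0)-y_0\|\le\rho/2$, some $\gamma_m$ changes by at least $\alpha\rho/(2\sqrt d)$.

Let $w=\alpha\rho/(10d^{3/2})$. The components of $\bigcup_{m=0}^d(\gamma_m(0)-w,\gamma_m(0)+w)$ have length at most $3dw<\alpha\rho/(2\sqrt d)$. So there is a first time $t_1$ at which some $\gamma_m$ reaches an end $b$ of its component. Assume it is the upper end; the other case is symmetric, with $-\Phi$ in place of $\Phi$ below.

Let $\varphi$ be the tent function with slopes $\pm1$ supported on $[b-w,b]$. It vanishes at every initial value $\gamma_m(0)$, including $0$, and on all other components. Define
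$$\Phi(y)=\sum_{m=1}^d\int_{y_m(0)}^{y_m}\varphi(J_m'(z))\,dz.$$
At $y(t_1)$ every term is nonnegative, because all values in the component of $b$ started at or below $b-w$. The coordinate that reached $b$ contributes at least $w^2/(4L)$. Thus $\Phi(y(t_1))-\Phi(y(0))=\Omega(\rho^2)$. The gradient $\nabla\Phi$ is $L$-Lipschitz. Since $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, the form of the circuits gives
$$|\langle\nabla\Phi(y),e\rangle|\le|\langle\nabla J(y),e\rangle|\qquad\forall e\in\mathcal E.$$

Apply Step 1 to $[0,t_1]$ with $\ell=\eta^{16}r$. On some interval $[t,t']$, $\Phi$ increases by $\Omega(\rho\ell)$. The second-order term is $O(\ell^2)$, so some move has $\lambda|\langle\nabla J(y(t)),e\rangle|=\Omega(\rho\ell)$. If the product is positive, use the reverse move from $x(p(t'))$; this changes the gradient by only $O(\ell)$. We obtain $p\in S(Z,h)$ and a move from $x(p)$ satisfying (7) and
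$$\lambda\langle\nabla J(y(p)),e\rangle\le-\Omega(\rho\ell)=-\Omega(\eta^{17}r^2).\tag{8}$$

*Step 3: the perturbation.* Apply Step 1, with $\delta$ in place of $\ell$, to $S(0,h)$ up to its first point with $\|y-y_0\|=2\rho$, or to all of it if there is none. The gradients $g'$ of $J$ at the aggregates of the partition points form $O(\eta^{-12})$ vectors of norm $O(r)$. They do not depend on $Z$, and one of them is within $O(\delta)$ of $\nabla J(y(p))$.

Let $s=\eta^{14}$, and let $\mathcal N(h)$ consist of the vectors $z=sg'/\delta$. Then $p+sg'\in S(Z+z,h)$. Compare $p$ with $p+sg'$, and test (1) at $p+sg'$ against the result of applying the move to $x(p)$. Using (7), (1) at $p$, and strong monotonicity,
$$s\langle g',\Delta y\rangle\le s\lambda\langle g',e\rangle+O(\ell^2)+\lambda L\|\Delta x\|-\alpha\|\Delta x\|^2.$$
Also $\Delta F\le\langle g',\Delta y\rangle+O(\delta\|\Delta x\|+\|\Delta x\|^2)$. Maximizing over $\|\Delta x\|$ gives
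$$\Delta F\le\lambda\langle\nabla J(y(p)),e\rangle+O(\ell\delta+\ell^2/s+s\delta^2).$$
The error term is $O(\eta^{18}r^2)$. By (8), $\Delta F\le-3\tau$, so the perturbed segment wins. ∎

**Lemma 7.** *Put $\bar\omega(h)=\eta+\eta^{-12}\omega(h)$.*

(a) *$G(0)=O(\eta)$, and $G$ is $O(1/(\eta\tau))$-Lipschitz.*

(b) *If $\langle h,e^*\rangle\le-1/2$ and $\|h\|\le\eta^{-1/2}$, then $G(h)\ge1-O(\bar\omega(h))$.*

(c) *For $\sigma\ge0$, $\;G(h+\sigma k)\le G(h)+O(\bar\omega(h)+\bar\omega(h+\sigma k))$.*

*Proof.* Part (a) follows from Lemma 5 and the Lipschitz continuity of $F$. On $\{\|Z\|\le P\}$, a shift of norm $O(\eta)$ changes the Gaussian density by a factor of at most $2$. By Lemma 6 and a union bound, outside an event of probability $O(\bar\omega(h))$ we have $\|Z\|\le P$ and
$$F\le f+\tau\text{ on }S(Z,h)\quad\Longrightarrow\quad\|y-y_0\|<\rho\text{ on }S(Z,h).\tag{9}$$

For (b), suppose the far endpoint had $\|y-y_0\|<\rho$. Test (1) there against $x_0$ with the move $(i^*,\lambda^*,e^*)$ applied. This gives
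$$0\le O(r)+\eta^{-1}\big(-\lambda^*/2+\|h\|\rho\big)<0,$$
a contradiction. So $\psi(\max F)=1$ outside the exceptional event.

For (c), put $s=24L^2\tau/(\alpha\theta^2)=O(\eta^{18})$, $R=s\theta$ and $z=sg/\delta$, so that $\|z\|=O(\eta^5)$. Compare $p(t)=p_0+\delta Z+th$ with $p(t)+sg+t\sigma k$, which parametrizes $S(Z+z,h+\sigma k)$. If $F$ exceeds $f+\tau$ somewhere on $S(Z,h)$, then $\psi(\max F)=1$ cannot increase. Otherwise (9) gives
$$\Delta F\le\langle g,\Delta y\rangle+O(\rho\|\Delta x\|+\|\Delta x\|^2).$$

If $L\|\Delta x\|<R/2$ for every $t$, then Lemma 2 and (6) give $\langle g,\Delta y\rangle\le0$. Hence $\Delta F\le O(\rho R)=O(\eta\tau)$ for every $t$.

If not, take the first $t$ with $L\|\Delta x\|\ge R/2$. There $s\langle g,\Delta y\rangle\le-\alpha\|\Delta x\|^2$, by Lemma 1(b) if $t=0$, and by continuity and Lemma 2 if $t>0$. Since $\|\Delta x\|/s\ge\theta/(2L)$ is much larger than $\rho$,
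$$\Delta F\le-\frac{\alpha\|\Delta x\|^2}{2s}\le-\frac{\alpha s\theta^2}{8L^2}=-3\tau,$$
so the shifted segment wins. Take expectations, noting that the laws of $Z$ and $Z+z$ are $O(\eta)$ apart in total variation. ∎

### D. Proof of Theorem 2

We adapt the cutting-plane method with nested Gaussians of Lee and Valiant [17]. After computing $p_0$, the leader tries each circuit in the role of $e^*$, with the same query budget for each. Consider the correct guess.

Let $D=O(1)$ be a known bound on $\|k\|+1$, and let $\mathcal B$ be the ball of radius $\eta^2\tau$ around $k$. Starting from the ball of radius $D$ around the origin, maintain an ellipsoid $\{h_0+Au:\|u\|\le1\}\supseteq\mathcal B$. A *cut* is a vector $a\ne0$ such that
$$\langle a,A^{-1}(k'-h_0)\rangle\le\|a\|/(2d)\qquad\forall k'\in\mathcal B.$$
Given a cut, the shallow-cut update [18] produces an ellipsoid that contains $\mathcal B$ and has at most $e^{-1/(20d)}$ times the volume. So at most $O(1)$ cuts are possible. It remains to show that each iteration finds a cut or a winning segment.

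A cut is available without queries if $\|h_0\|>D$ or $\langle h_0,e^*\rangle>-1/2$. Otherwise, if $\|A\|>4dD$, a top right singular vector of $A$ is a cut.

In the remaining case, put $\varepsilon=P^{-12}$, $n=P^{13}$ and $w=h_0+P^{-3}AZ_1$. For $0\le j\le n$, define
$$G_j(w)=\mathbb E_{Z_2}\,G\big((1+\varepsilon)^{-j}(w+P^{-5}AZ_2)\big),\qquad I_j(w)=G_j((1+\varepsilon)w)-G_j(w).$$
Draw $1/\eta$ independent pairs $(j,w)$, with $j$ uniform on $[n]$. For each pair, scan $\eta^{-27}$ random segments from each of the two distributions defining $I_j(w)$. Do the same for the distribution defining $\mathbb E_wG_0(w)$.

If $\mathbb E\,\omega\ge\eta^{26}$ under any of these distributions, a winning segment is found with overwhelming probability. Assume otherwise. Then $\mathbb E\,\bar\omega=O(\eta)$ under each of them. By the Cauchy–Schwarz inequality, this remains true after shifting $Z_2$ by any vector of norm at most $1$.

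*Some increment is large.* Lemma 7(b) and Gaussian symmetry give $\mathbb E\,G_0(w)\ge1/2-O(\eta)$. Lemma 7(a) gives $\mathbb E\,G_n(w)=O(\eta)$, since $(1+\varepsilon)^{-n}\le2e^{-P}$.

The Gaussians defining $\mathbb E\,G_j((1+\varepsilon)w)$ and $\mathbb E\,G_{j-1}(w)$ have the same mean, and their covariances differ by a scalar factor of at most $1+2\varepsilon P^{-4}$. Their total variation distance is therefore at most $\varepsilon P^{-3}$. Telescoping gives $\mathbb E_{j,w}I_j(w)\ge0.4/n$. As $I_j\le1$, a random pair has $I_j(w)\ge0.3/n$ with probability at least $0.1/n$. The scans estimate $I_j(w)$ to accuracy $\eta$, so the leader identifies a pair with $I_j(w)\ge0.1/n$ and $\|Z_1\|\le P$.

*A large increment gives a cut.* Let $a$ be the gradient at $u=0$ of $u\mapsto G_j((1+\varepsilon)w+P^{-5}Au)$. The scans provide $\hat a$ with $\|\hat a-a\|\le\eta$. For $k'\in\mathcal B$, take $u=\varepsilon P^5A^{-1}(k'-w)$. Then $\|u\|\le2P^{-7}$, and the argument of $G_j$ becomes $w+\varepsilon k'$.

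Lemma 7(a),(c) gives $G_j(w+\varepsilon k')\le G_j(w)+O(\eta)$. By Taylor expansion,
$$\langle\hat a,u\rangle\le-I_j(w)+2P^{-14}+O(\eta)<0.$$
Thus $\hat a\ne0$ and $\langle\hat a,A^{-1}(k'-h_0)\rangle<P^{-3}\langle\hat a,Z_1\rangle\le\|\hat a\|/(2d)$, so $\hat a$ is a cut.

Standard concentration bounds and a union bound show that all sampling steps succeed with probability at least $1/2$. The routine uses $\operatorname{poly}(1/\eta)/r$ queries in total. It is therefore $Q$-valid with $Q=\operatorname{poly}(P)$, and Lemma 4 completes the proof. ∎

## VI. Lower bounds

**Theorem 3.** *Let the observation noise be standard Gaussian. For every $T$ and every leader policy, there are instances as follows, with $\alpha$ and $L$ absolute constants.*

1. *In the market (2) with two districts, two companies and followers who play the exact equilibrium, $R^T=\Omega(T^{3/5})$.*
2. *For each $c\in(0,1]$, $R^T=\Omega(T^{\frac{2q-1}{2q+1}})$. This holds with $q=\max\{2,1/c\}$ under Assumptions 1–4 for every $d\ge2$, and with $q=2/c$ under Assumptions 1–3 for every $d\ge3$.*
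3. *If the action set of a single follower may be a Euclidean ball, then $R^T=\Omega(T^{\frac{d+2}{d+4}})$ with an absolute constant, even for exact responses and $J(y)=\|y\|^2$.*

*Proof.* We use the usual hidden-region argument for continuum bandits [12]. We construct $n\ge8$ instances with $J^*=0$, together with disjoint sets of prices called *windows*. Outside its own window, each instance has cost at least $\kappa$ and agrees with a common reference model.

Under the reference model, some window is used for at most $T/n$ rounds in expectation. It is thus used for more than $T/2$ rounds with probability at most $1/4$. If the law of the leader's history in that instance is within total variation $1/4$ of the reference law, then
$$R^T\ge\kappa T/4.\tag{10}$$

*Part 1.* Take $\Delta_1=\Delta_2=1$, $W_2=10$, $W_1\in[10,11]$ and $\xi^*=(\frac12,\frac12)$. Both fleets are fully deployed. Company 1 has size $2$ and district caps $1$, so it plays $(1,1)$. Company 2 has a small size $2r$ and plays $(z,2r-z)$. The cost is $(z-r)^2/(2(1+r)^2)$. It takes the same value $\kappa=r^2/(2(1+r)^2)$ at $z=0$ and at $z=2r$.

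The marginal revenue of company 2 in district $m$ is $2W_m/(2+x_{2,m})^2$. Hence $z\in\{0,2r\}$ unless
$$|\pi_1-\pi_2-W_1/2+5|\le11r.$$
The values $W_1=10+50jr$, for $1\le j\le n=\lfloor1/(50r)\rfloor$, give disjoint windows. Let the reference cost be the constant $\kappa$. The Kullback–Leibler divergence from the reference law is at most $\kappa^2T/(2n)=O(r^5T)$. Take $r$ to be a small multiple of $T^{-1/5}$, and apply Pinsker's inequality and (10).

*Part 2.* Extra dimensions can be filled with frozen coordinates. Part 1 covers attainable targets with $c\ge1/2$.

For $c<1/2$, let company 2 play $z=0$ during the first $K=\lfloor r^{-2/c}\rfloor$ rounds after each announcement, and the equilibrium afterwards. This satisfies Assumption 3.

For the general case, keep company 2 at equilibrium. Give company 1 a third coordinate $\zeta\in[0,1]$ with utility $-\zeta^2/2-\pi_3\zeta$, and add $\zeta+\zeta^2$ to the cost. Let $\zeta^*$ be its equilibrium value, and let $F_0(\pi)\in[0,\kappa]$ be the cost from Part 1. During the first $K=\lfloor\kappa^{-2/c}\rfloor$ rounds after each announcement, company 1 chooses $\zeta$ with
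$$\zeta+\zeta^2=\min\{\zeta^*+\zeta^{*2},\,2-\kappa\}+\kappa-F_0(\pi),$$
and afterwards it plays $\zeta^*$. Then $|\zeta-\zeta^*|\le\kappa$, so Assumption 3 holds. In those $K$ rounds the total cost is at least $\kappa$ and does not depend on $W_1$.

In both constructions $K=\Theta(r^{-2q})$, and the observations agree with the reference model until the window has been used for more than $K$ rounds. The total variation distance is at most $T/(nK)$. Take $r$ to be a small multiple of $T^{-1/(2q+1)}$ in (10).

*Part 3.* Let $\mathcal X_1$ be the ball of radius $r$ around the origin, and let $u_1(x)=\langle\vartheta,x\rangle-\|x\|^2/2$. Then $F(\pi)=\min\{\|\pi-\vartheta\|,r\}^2$. A maximal $2r$-separated set of parameters $\vartheta$ in the unit ball gives $n\ge(2r)^{-d}$ disjoint windows, with $\kappa=r^2$. For $r=T^{-1/(d+4)}/20$, the divergence $r^4T/(2n)$ is below $1/8$, and (10) applies. ∎

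In Part 1, all marginal revenues exceed $2$. For prices in $[0,2]^2$ the companies therefore deploy their whole fleets voluntarily, so the bound also holds with the exact constraints of [1]. These equilibrium costs are constant on an open set without being constant, so they do not belong to the squared exponential RKHS. More generally, no method has regret $\tilde O(\sqrt T)$ uniformly over such markets.

## VII. Conclusion

We determined, up to logarithmic factors, how the minimax regret of pricing a black-box strongly monotone game grows with the horizon. Under linear constraints the exponent depends on the followers' learning rate but not on the number of prices. For fleet coordination with an attainable target, the constant is polynomial.

The degree of that polynomial is large, and we make no claim of practical efficiency. We do not know whether polynomial constants are possible for nonseparable costs or unattainable targets. Our upper bounds also need a price range wide enough to induce every feasible allocation, so learning under binding price caps remains open.
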